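# A short proof of the limit theorems for multivariate estimators of the mean density of random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Camerlenghi, Macci and Villa proved large and moderate deviation principles and a central limit theorem for sums of i.i.d. Bernoulli vectors whose components are rarely equal to one, and much more rarely equal to one together. We obtain the three results, under the original hypotheses, from a single elementary estimate of the cumulant generating function. We also give a short proof of their application to the "Minkowski content"-based estimator, for germ-grain models satisfying the usual rectifiability and integrability assumptions, at points where the mean density is positive and the corresponding translates of a grain have negligible overlap. Strong consistency follows if the bandwidth does not vanish too fast, and confidence regions follow if the bias has a non-zero first order expansion.

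**MSC 2010 subject classifications:** Primary 60F10, 62F12, 60D05.

**Keywords and phrases:** Bernoulli arrays, large deviations, moderate deviations, Minkowski content, confidence regions.

**Contents**

1. Introduction
2. Preliminaries
3. Limit theorems for Bernoulli vectors
4. Applications to random closed sets

## 1. Introduction

Let $\Theta_n$ be a random closed set in $\mathbb R^d$ with integer Hausdorff dimension $0<n<d$. Its *mean density* $\lambda_{\Theta_n}$ is the density of $\mathbb E[\mathcal H^n(\Theta_n\cap\cdot)]$ with respect to $\mathcal H^d$, when this exists. Given an i.i.d. sample of $\Theta_n$, the *"Minkowski content"-based estimator* of $\lambda_{\Theta_n}(x)$ is the suitably normalized number of sets in the sample which meet a small ball around $x$ (see [12, 13]).

The joint asymptotic behavior of this estimator at $m$ points was determined by Camerlenghi, Macci and Villa [5]. Their work rests on a large deviation principle for triangular arrays of Bernoulli vectors [5, Theorem 6], together with its moderate deviation and Normal counterparts [5, Theorems 8 and 10]. The first is proved by splitting the moment generating function over the $2^m$ possible outcomes and applying the inclusion–exclusion formula. The other two require a second computation, in which a product of $m$ Taylor expansions is multiplied out. The later papers [8, 6] concern other estimators, for Boolean models, and we are not aware of a shorter proof of the results in [5].

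Here both computations are replaced by one observation. Put $\varphi(u):=e^u-1-u$. If $\boldsymbol y\in\{0,1\}^m$ has at most one non-zero component, then

$$\varphi(\boldsymbol t\cdot\boldsymbol y)=\sum_{j=1}^m y_j\,\varphi(t_j),\tag{1}$$

and for the remaining $\boldsymbol y$ both sides are $O(\|\boldsymbol t\|^2)$ on bounded sets. This gives an expansion of the centered cumulant generating function whose error is $o(1)\|\boldsymbol t\|^2$. Such an error is negligible both for fixed $\boldsymbol t$ and for $\boldsymbol t\to\boldsymbol 0$, so that the three theorems follow at once, in the same way for every $m$.

The geometric step is also shortened. In [5, Lemma 12], the event that two distinct points are both close to $\Theta_n$ is handled by applying a theorem on Minkowski contents to single grains, to unions of grains, and to the second order density. We use instead one volume bound, which follows from Fubini's theorem. The Minkowski content is needed only to identify the limit of the mean.

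Several ingredients are borrowed. The use of the Gärtner–Ellis Theorem, and the treatment of asymptotic Normality as a boundary case of moderate deviations, come from [5]. The function $\varphi$ is familiar from Bennett's inequality [3], and linearizing the logarithm of a moment generating function is customary for kernel density estimators (see e.g. [11, 10]). Our volume bound is a local form of an inequality in [1], and counting grains and pairs of grains is the method of [13, Proposition 6 and Theorem 7] and [5, Lemma 12]. Our contribution is the simplified proof; the statements are essentially those of [5].

Section 2 collects notation and two standard tools. Section 3 contains the whole proof of [5, Theorems 6, 8 and 10]. In Section 4.1 we transfer these results to the estimator. In Section 4.2 we derive the confidence regions of [5, Theorem 26], starting, as in [5], from the expansion of the bias proved in [7]. No result proved in [5] is used.

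## 2. Preliminaries

### 2.1. Large deviations

A sequence $\{\boldsymbol Z_N:N\ge1\}$ of $\mathbb R^m$-valued random variables satisfies the large deviation principle (LDP) with speed $v_N\to\infty$ and good rate function $I:\mathbb R^m\to[0,\infty]$ if $I$ has compact level sets and, for every Borel set $B$,

$$-\inf_{B^\circ}I\le\liminf_{N\to\infty}\frac{\log\mathbb P(\boldsymbol Z_N\in B)}{v_N}\le\limsup_{N\to\infty}\frac{\log\mathbb P(\boldsymbol Z_N\in B)}{v_N}\le-\inf_{\overline B}I .$$

We need the following special case of [9, Theorem 2.3.6].

**Theorem 1** (Gärtner–Ellis). *Let $v_N\to\infty$, and suppose that $v_N^{-1}\log\mathbb E[e^{v_N\boldsymbol t\cdot\boldsymbol Z_N}]\to L(\boldsymbol t)$ for all $\boldsymbol t\in\mathbb R^m$, with $L$ finite and differentiable on $\mathbb R^m$. Then $\{\boldsymbol Z_N\}$ satisfies the LDP with speed $v_N$ and good rate function $L^*(\boldsymbol y):=\sup_{\boldsymbol t}\{\boldsymbol t\cdot\boldsymbol y-L(\boldsymbol t)\}$.*

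We also use the fact that pointwise convergence of moment generating functions on $\mathbb R^m$ to that of a Normal law implies weak convergence (see [4, Sections 29 and 30]).

### 2.2. Random closed sets

We write $B_r(x)$ for the closed ball, $b_k$ for the volume of the unit ball of $\mathbb R^k$, and $A_{\oplus r}:=\{x:\operatorname{dist}(x,A)\le r\}$. A set is *countably $\mathcal H^n$-rectifiable* if, up to an $\mathcal H^n$-null set, it is covered by countably many $n$-dimensional Lipschitz graphs. Since $n<d$, such a set is $\mathcal H^d$-null.

The next deterministic result is [12, Theorem 3.5] (see also [13, Theorem 2]), a weighted form of [2, Theorem 2.104].

**Theorem 2.** *Let $A\subset\mathbb R^d$ be compact and countably $\mathcal H^n$-rectifiable. Suppose that, for some $\gamma>0$ and some finite measure $\eta\ll\mathcal H^n$,*

$$\eta(B_r(a))\ge\gamma r^n\qquad\forall a\in A,\ \forall r\in(0,1).\tag{2}$$

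*If $f\ge0$ is locally bounded and its discontinuity set is $\mathcal H^n$-null, then*

$$\lim_{r\downarrow0}\frac1{b_{d-n}r^{d-n}}\int_{A_{\oplus r}}f(y)\,\mathrm dy=\int_Af\,\mathrm d\mathcal H^n .$$

The random closed sets we consider are germ-grain models

$$\Theta_n=\bigcup_{(y,s)\in\Psi}\big(y+Z(s)\big),$$

where $\Psi$ is a simple marked point process in $\mathbb R^d$ with mark space $\mathbf K$, and $0\in Z(s)$ for all $s$. The intensity measure of $\Psi$ is $f(y,s)\,\mathrm dy\,Q(\mathrm ds)$, and its second factorial moment measure is $g(z,s,y,s')\,\mathrm dz\,\mathrm dy\,Q_{[2]}(\mathrm ds,\mathrm ds')$, with $Q$ and $Q_{[2]}$ probability measures. For a compact set $K\subset\mathbb R^d$ put $K^s:=K_{\oplus\operatorname{diam}Z(s)}$. Our assumptions are those of [5, 13], except that a continuity requirement on $g$ is omitted.

**(A1)** Each $Z(s)$ is compact and countably $\mathcal H^n$-rectifiable. There are $\gamma>0$ and closed sets $\Xi(s)\supseteq Z(s)$ such that $\int\mathcal H^n(\Xi(s))Q(\mathrm ds)<\infty$ and $\mathcal H^n(\Xi(s)\cap B_r(x))\ge\gamma r^n$ for all $s\in\mathbf K$, $x\in Z(s)$, $r\in(0,1)$.

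**(A2)** Each $f(\cdot,s)$ is locally bounded, with $\mathcal H^n$-null discontinuity set. For every compact $K$ we have $\sup_{K^s}f(\cdot,s)\le\tilde\xi_K(s)$, where $\int\mathcal H^n(\Xi(s))\tilde\xi_K(s)Q(\mathrm ds)<\infty$.

**(A3)** For every compact $K$ and every $a\in\mathbb R^d$,

$$\mathbf 1_{(a-Z(s'))_{\oplus1}}(y)\sup_{z\in K^s}g(z,s,y,s')\le\xi_{a,K}(s,y,s'),$$

where $\int\mathcal H^n(\Xi(s))\,\xi_{a,K}(s,y,s')\,\mathrm dy\,Q_{[2]}(\mathrm ds,\mathrm ds')<\infty$.

By [13, Proposition 5], a version of the mean density is

$$\lambda_{\Theta_n}(x)=\int_{\mathbf K}\int_{x-Z(s)}f(y,s)\,\mathcal H^n(\mathrm dy)\,Q(\mathrm ds),\tag{3}$$

and we always use this version.

## 3. Limit theorems for Bernoulli vectors

For each $N$, let $\boldsymbol S_N$ be the sum of $N$ independent copies of a random vector $\boldsymbol Y_N=(Y_N^{(1)},\dots,Y_N^{(m)})$ with values in $\{0,1\}^m$, whose components may be dependent. Put $\boldsymbol p_N=(p_N^{(1)},\dots,p_N^{(m)}):=\mathbb E[\boldsymbol Y_N]$. Given positive numbers $w_N$, put $h_N:=w_N/N$. As in [5, Section 3], we assume that, as $N\to\infty$,

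$$w_N\to\infty,\qquad h_N\to0,\tag{4}$$

$$p_N^{(j)}/h_N\to\lambda_j\in(0,\infty)\qquad\text{for all }j,\tag{5}$$

$$\mathbb P(Y_N^{(j)}=Y_N^{(k)}=1)=o(h_N)\qquad\text{for all }j\ne k.\tag{6}$$

**Lemma 3.** *Under (4)–(6), for every $R>0$,*

$$L_N(\boldsymbol t):=\frac1{w_N}\log\mathbb E\big[e^{\boldsymbol t\cdot(\boldsymbol S_N-\mathbb E[\boldsymbol S_N])}\big]=\sum_{j=1}^m\lambda_j\varphi(t_j)+o(1)\|\boldsymbol t\|^2,$$

*where $o(1)\to0$ as $N\to\infty$, uniformly for $\|\boldsymbol t\|\le R$.*

*Proof.* All the estimates below are uniform for $\|\boldsymbol t\|\le R$. The variable $U:=\boldsymbol t\cdot\boldsymbol Y_N$ is bounded in modulus by $\sqrt m\|\boldsymbol t\|$, and by (5) it vanishes outside an event of probability $O(h_N)$. Hence $z:=\mathbb E[e^U-1]=O(h_N\|\boldsymbol t\|)$. By independence, and since $\log(1+z)=z+O(z^2)$ as $z\to0$,

$$h_NL_N(\boldsymbol t)=\log(1+z)-\mathbb E[U]=\mathbb E[\varphi(U)]+O(h_N^2\|\boldsymbol t\|^2).$$

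By (6), identity (1) holds for $\boldsymbol y=\boldsymbol Y_N$ outside an event of probability $o(h_N)$. Both of its sides are always $O(\|\boldsymbol t\|^2)$, so

$$\mathbb E[\varphi(U)]=\sum_{j=1}^mp_N^{(j)}\varphi(t_j)+o(h_N)\|\boldsymbol t\|^2 .$$

Divide by $h_N$, and use (4), (5) and $\varphi(t_j)=O(\|\boldsymbol t\|^2)$. □

For $\lambda>0$, let $\mathcal I(y;\lambda):=y\log(y/\lambda)-y+\lambda$ if $y\ge0$ (with $0\log0=0$), and $\mathcal I(y;\lambda):=\infty$ if $y<0$. Let $\Sigma:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.

**Theorem 4.** *Assume (4)–(6).*

*(i) $\{\boldsymbol S_N/w_N\}$ satisfies the LDP with speed $w_N$ and good rate function $I_m(\boldsymbol y):=\sum_j\mathcal I(y_j;\lambda_j)$.*

*(ii) If $a_N>0$, $a_N\to0$ and $w_Na_N\to\infty$, then $\{(\boldsymbol S_N-\mathbb E[\boldsymbol S_N])/\sqrt{w_N/a_N}\}$ satisfies the LDP with speed $1/a_N$ and good rate function $\tilde I_m(\boldsymbol y):=\sum_jy_j^2/(2\lambda_j)$.*

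*(iii) $(\boldsymbol S_N-\mathbb E[\boldsymbol S_N])/\sqrt{w_N}$ converges weakly to the Normal law $\mathrm N_m(\boldsymbol0,\Sigma)$.*

*Proof.* Fix $\boldsymbol t\in\mathbb R^m$. By Lemma 3 and (5),

$$\frac1{w_N}\log\mathbb E[e^{\boldsymbol t\cdot\boldsymbol S_N}]=L_N(\boldsymbol t)+\frac{\boldsymbol t\cdot\boldsymbol p_N}{h_N}\longrightarrow\sum_j\lambda_j(e^{t_j}-1).\tag{7}$$

Whenever $\theta_N:=(w_Na_N)^{-1/2}\to0$, Lemma 3 and $\varphi(u)/u^2\to1/2$ (as $u\to0$) give

$$a_N\log\mathbb E\big[e^{\theta_N\boldsymbol t\cdot(\boldsymbol S_N-\mathbb E[\boldsymbol S_N])}\big]=\frac{L_N(\theta_N\boldsymbol t)}{\theta_N^2}\longrightarrow\frac12\sum_j\lambda_jt_j^2.\tag{8}$$

Taking $a_N=1$ in (8) proves (iii). Theorem 1, applied to (7) and (8), proves (i) and (ii). Indeed the variables separate in the supremum defining $L^*$, and

$$\sup_{u\in\mathbb R}\{uy-\lambda(e^u-1)\}=\mathcal I(y;\lambda),\qquad\sup_{u\in\mathbb R}\{uy-\lambda u^2/2\}=\frac{y^2}{2\lambda}.\qquad\square$$

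Parts (i), (ii) and (iii) are Theorems 6, 8 and 10 of [5], respectively.

## 4. Applications to random closed sets

Fix distinct points $x_1,\dots,x_m\in\mathbb R^d$, and let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$ with $\lambda_j:=\lambda_{\Theta_n}(x_j)$. Given an i.i.d. sample $\Theta_n^{(1)},\dots,\Theta_n^{(N)}$ and a bandwidth $r_N>0$, the estimator $\widehat{\boldsymbol\lambda}_N$ has components

$$\widehat\lambda_{N,j}:=\frac1{w_N}\sum_{i=1}^N\mathbf 1\{\Theta_n^{(i)}\cap B_{r_N}(x_j)\ne\emptyset\},\qquad w_N:=Nb_{d-n}r_N^{d-n}.$$

Thus $\widehat{\boldsymbol\lambda}_N=\boldsymbol S_N/w_N$, with $Y_N^{(j)}=\mathbf 1\{x_j\in(\Theta_n)_{\oplus r_N}\}$ and $h_N=b_{d-n}r_N^{d-n}$. Condition (4) amounts to

$$r_N\to0,\qquad Nr_N^{d-n}\to\infty.\tag{9}$$

Write $T_j(s):=x_j-Z(s)$. The overlap condition of [5, Eq. (24)] is

$$\mathcal H^n(T_j(s)\cap T_k(s))=0\qquad\text{for all }j\ne k\text{ and }Q\text{-a.e. }s.\tag{10}$$

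### 4.1. Asymptotic behavior of the estimator

We check (5) and (6) with the help of the following volume bound.

**Lemma 5.** *Let a compact set $A$ and a finite measure $\eta$ satisfy (2), and put $c:=2^db_d/\gamma$. For every $r\in(0,1)$ and every Borel set $E\subseteq A_{\oplus r}$,*

$$\mathcal H^d(E)\le c\,r^{d-n}\,\eta(E_{\oplus2r}).$$

*Proof.* If $y\in E$, then $B_{2r}(y)$ contains a ball of radius $r$ centered in $A$. By (2) and Fubini's theorem,

$$\gamma r^n\mathcal H^d(E)\le\int_E\eta(B_{2r}(y))\,\mathrm dy=\int\mathcal H^d(E\cap B_{2r}(z))\,\eta(\mathrm dz)\le b_d(2r)^d\eta(E_{\oplus2r}).\qquad\square$$

**Lemma 6.** *Assume (A1)–(A3). Then, as $r\downarrow0$,*

$$\mathbb P(x_j\in(\Theta_n)_{\oplus r})=\lambda_jb_{d-n}r^{d-n}+o(r^{d-n})\qquad\text{for all }j.$$

*If (10) also holds, then $\mathbb P(x_j,x_k\in(\Theta_n)_{\oplus r})=o(r^{d-n})$ for all $j\ne k$.*

*Proof.* Let $r\in(0,1)$. Call $(y,s)\in\Psi$ *$j$-close* if $y+Z(s)$ meets $B_r(x_j)$, that is, if $y\in T_j(s)_{\oplus r}$. Let $W_j$ count the $j$-close points, and $C_{jk}$ the points which are both $j$-close and $k$-close. Let $D_{jk}$ count the ordered pairs of distinct points of which the first is $j$-close and the second is $k$-close. Then $x_j\in(\Theta_n)_{\oplus r}$ exactly when $W_j\ge1$, and

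$$\mathbf 1\{W_j\ge1\}\le W_j\le\mathbf 1\{W_j\ge1\}+D_{jj},\qquad\mathbf 1\{W_j\ge1,W_k\ge1\}\le C_{jk}+D_{jk}.\tag{11}$$

It remains to estimate the means of the three counts.

Put $K:=\{x_1,\dots,x_m\}_{\oplus1}$. Since $0\in Z(s)$, we have $T_j(s)_{\oplus r}\subseteq K^s$. By (A1), the set $T_j(s)$ satisfies (2) with $\eta_{j,s}:=\mathcal H^n((x_j-\Xi(s))\cap\cdot)$, whose total mass $\mathcal H^n(\Xi(s))$ is finite for $Q$-a.e. $s$. Lemma 5 gives

$$\mathcal H^d(T_j(s)_{\oplus r})\le c\,r^{d-n}\mathcal H^n(\Xi(s))\tag{12}$$

for every $s$, the bound being trivial if the mass is infinite.

First, $\mathbb E[W_j]=\int_{\mathbf K}\int_{T_j(s)_{\oplus r}}f(y,s)\,\mathrm dy\,Q(\mathrm ds)$. By (12) and (A2), the inner integral divided by $r^{d-n}$ is at most the $Q$-integrable function $c\,\tilde\xi_K(s)\mathcal H^n(\Xi(s))$. Theorem 2, dominated convergence and (3) yield $\mathbb E[W_j]/(b_{d-n}r^{d-n})\to\lambda_j$.

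Next, for all $j,k$, possibly equal, (12) and (A3) give

$$\begin{aligned}\mathbb E[D_{jk}]&=\int\mathbf 1_{T_k(s')_{\oplus r}}(y)\Big(\int_{T_j(s)_{\oplus r}}g(z,s,y,s')\,\mathrm dz\Big)\mathrm dy\,Q_{[2]}(\mathrm ds,\mathrm ds')\\&\le c\,r^{d-n}\int\mathbf 1_{T_k(s')_{\oplus r}}(y)\,\mathcal H^n(\Xi(s))\,\xi_{x_k,K}(s,y,s')\,\mathrm dy\,Q_{[2]}(\mathrm ds,\mathrm ds').\end{aligned}$$

The sets $T_k(s')_{\oplus r}$ decrease to the $\mathcal H^d$-null set $T_k(s')$. Hence $\mathbb E[D_{jk}]=o(r^{d-n})$ by dominated convergence.

Finally, assume (10), let $j\ne k$, and put $E_r(s):=T_j(s)_{\oplus r}\cap T_k(s)_{\oplus r}$. Then $\mathbb E[C_{jk}]=\int_{\mathbf K}\int_{E_r(s)}f(y,s)\,\mathrm dy\,Q(\mathrm ds)$. Since $E_r(s)_{\oplus2r}\subseteq E_{3r}(s)$, Lemma 5 shows that, for $Q$-a.e. $s$,

$$\frac1{r^{d-n}}\int_{E_r(s)}f(y,s)\,\mathrm dy\le c\,\tilde\xi_K(s)\,\eta_{j,s}(E_{3r}(s))\ \downarrow\ c\,\tilde\xi_K(s)\,\eta_{j,s}(T_j(s)\cap T_k(s))=0 .$$

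The dominating function used for $W_j$ applies again, so $\mathbb E[C_{jk}]=o(r^{d-n})$. Taking expectations in (11) completes the proof. □

The first assertion of Lemma 6 is the approximation formula of [13, Theorem 7]. We included its proof because we need it at the prescribed points $x_j$, and not only almost everywhere.

**Theorem 7.** *Assume (A1)–(A3), (9), (10), and $\lambda_j>0$ for all $j$. Then (i)–(iii) of Theorem 4 hold for $\boldsymbol S_N=w_N\widehat{\boldsymbol\lambda}_N$. Moreover, for every $\delta>0$ the number $J_\delta:=\inf\{I_m(\boldsymbol y):\|\boldsymbol y-\boldsymbol\lambda\|\ge\delta\}$ is positive, and for every $\varepsilon\in(0,J_\delta)$*

$$\mathbb P(\|\widehat{\boldsymbol\lambda}_N-\boldsymbol\lambda\|\ge\delta)\le e^{-w_N(J_\delta-\varepsilon)}\qquad\text{for all large }N.\tag{13}$$

*If in addition $Nr_N^{d-n}/\log N\to\infty$, then $\widehat{\boldsymbol\lambda}_N\to\boldsymbol\lambda$ almost surely.*

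*Proof.* Lemma 6 gives (5) and (6), so Theorem 4 applies. The function $I_m$ has compact level sets and vanishes only at $\boldsymbol\lambda$, whence $J_\delta>0$. Inequality (13) is the large deviation upper bound. Under the last assumption its right-hand side is summable, and the Borel–Cantelli lemma applies. □

Theorem 7 contains Corollaries 13–17 of [5].

### 4.2. Confidence regions

To center the Normal limit at $\boldsymbol\lambda$, we need an expansion of the bias: for some $\boldsymbol\beta=(\beta_1,\dots,\beta_m)\in\mathbb R^m$,

$$\frac{\mathbb P(x_j\in(\Theta_n)_{\oplus r})}{b_{d-n}r^{d-n}}=\lambda_j+\beta_jr+o(r)\qquad\text{as }r\downarrow0,\text{ for all }j.\tag{14}$$

Theorems 2 and 3 of [7] provide (14), with explicit coefficients, under the following conditions, in which $K,K'$ are arbitrary compact sets and $a\in\mathbb R^d$ is arbitrary.

- The grains have reach larger than a fixed positive constant, and there exist $\gamma$ and $\Xi(s)$ as in (A1).
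- Each $f(\cdot,s)$ is of class $C^1$. On $K^s$, this function and its first derivatives are bounded by functions of $s$ which are integrable against $|\Phi_i|(\Xi(s))Q(\mathrm ds)$ for $i=0,\dots,n$, where the $\Phi_i$ are the curvature measures.
- Each $g(\cdot,s,\cdot,s')$ is continuous. On $K^s\times(K')^{s'}$ it is bounded by a function of $(s,s')$ which is integrable against $\mathcal H^n(\Xi(s))\mathcal H^n(\Xi(s'))Q_{[2]}(\mathrm ds,\mathrm ds')$.
- If $n=d-1$, the third factorial moment measure of $\Psi$ has a density with respect to $\mathrm dy_1\,\mathrm dy_2\,\mathrm dy_3\,Q_{[3]}(\mathrm ds_1,\mathrm ds_2,\mathrm ds_3)$ which is continuous in $(y_2,y_3)$. For $y_1\in(a-Z(s_1))_{\oplus1}$ and $(y_2,y_3)\in K^{s_2}\times(K')^{s_3}$, this density is bounded by a function of $(y_1,s_1,s_2,s_3)$ which is integrable against $\mathcal H^n(\Xi(s_2))\mathcal H^n(\Xi(s_3))\,\mathrm dy_1\,\mathrm dQ_{[3]}$.

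These are the standing assumptions of [5, Section 4.2], and they include (A1)–(A3) as consequences (see [7]). We use nothing about them beyond (A1)–(A3) and (14).

Suppose that $\boldsymbol\beta\ne\boldsymbol0$, and put $\Lambda:=\sum_j\lambda_j$. The common optimal bandwidth of [5, Eq. (31)] is

$$r_N^{o,c}:=\Big(\frac{\kappa^2}{Nb_{d-n}}\Big)^{1/(d-n+2)},\qquad\kappa:=\frac1{\|\boldsymbol\beta\|}\sqrt{\frac{(d-n)\Lambda}2}.$$

It satisfies (9), and it is characterized by $\sqrt{w_N}\,r_N=\kappa$. Let $\widehat\kappa_N$ be obtained from $\kappa$ by replacing $\Lambda$ with $\sum_j\widehat\lambda_{N,j}$, and set

$$\widehat{\boldsymbol c}_N:=\widehat{\boldsymbol\lambda}_N-\widehat\kappa_N\boldsymbol\beta/\sqrt{w_N}.$$

**Theorem 8.** *Assume (A1)–(A3), (10), $\lambda_j>0$ for all $j$, and (14) with $\boldsymbol\beta\ne\boldsymbol0$. Let $r_N=r_N^{o,c}$. Then*

$$\sqrt{w_N}(\widehat{\boldsymbol\lambda}_N-\boldsymbol\lambda)\xrightarrow{d}\mathrm N_m(\kappa\boldsymbol\beta,\Sigma),\qquad\Big(\frac{\widehat c_{N,j}-\lambda_j}{\sqrt{\widehat\lambda_{N,j}/w_N}}\Big)_{j=1,\dots,m}\xrightarrow{d}\mathrm N_m(\boldsymbol0,\mathrm{Id}).$$

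*If $\alpha\in(0,1)$ and $q_\alpha$ is the $(1-\alpha)$-quantile of $\chi^2_m$, then the ellipsoid*

$$\Big\{\boldsymbol y\in\mathbb R^m:\ \sum_{j=1}^m\frac{w_N(y_j-\widehat c_{N,j})^2}{\widehat\lambda_{N,j}}\le q_\alpha\Big\}$$

*contains $\boldsymbol\lambda$ with probability tending to $1-\alpha$. (The quotients may be defined arbitrarily on the event that some $\widehat\lambda_{N,j}$ vanishes, whose probability tends to zero.)*

*Proof.* By (14) and $\sqrt{w_N}\,r_N=\kappa$,

$$\sqrt{w_N}(\widehat{\boldsymbol\lambda}_N-\boldsymbol\lambda)=\frac{\boldsymbol S_N-\mathbb E[\boldsymbol S_N]}{\sqrt{w_N}}+\kappa\boldsymbol\beta+o(1),$$

so the first limit follows from Theorem 7. By (13), $\widehat{\boldsymbol\lambda}_N\to\boldsymbol\lambda$ in probability, and hence $\widehat\kappa_N\to\kappa$ in probability. Slutsky's Theorem then gives the second limit. The squared norm of that vector converges weakly to $\chi_m^2$, which is the last assertion. □

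**Remark 9.** Theorem 8 contains Theorem 21, Proposition 24 and Theorem 26 of [5], where $\beta_j$ and $\|\boldsymbol\beta\|$ are denoted by $a_j$ and $A$. As there, the bandwidth and the center of the ellipsoid involve parameters of the model.

For $m=1$, the limit law of $(\widehat\lambda_{N,1}-\lambda_1)/\sqrt{\lambda_1/w_N}$ has mean $\operatorname{sgn}(\beta_1)\sqrt{(d-n)/2}$. The univariate Corollaries 22, 25 and 27 of [5] are written for $\beta_1>0$, and this sign must be inserted when $\beta_1<0$. The latter case occurs. For a stationary Boolean model of unit circles in the plane, $\mathbb P(x_1\in(\Theta_1)_{\oplus r})=1-e^{-2\lambda_1r}$ for $r<1$, so that $\beta_1=-\lambda_1^2$.
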